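# Finding Minimum-Cost Circulations in a Nearly Linear Number of Bit Operations

Claude

*Autonomous unpublished manuscript*

Abstract. Consider a network with $m$ arcs whose capacities and costs are integers of at most $B$ bits, where $B\ge\log m$. When capacities and costs are both long, the known algorithms for the minimum-cost circulation problem have bounds of about $mB\min\{B,m\}$ bit operations. We show that a nearly linear number suffices. A Las Vegas algorithm finds an exact optimum in an expected $mB\log^{O(1)}(mB)$ bit operations, and a deterministic version takes $m^{1+o(1)}B\log^{O(1)}B$. Both use a known algorithm for polynomially bounded data as a subroutine. A variant of the randomized algorithm has the same bit bound and is also strongly polynomial in expectation, provided that integer division, shifting, and taking the length of an integer count as arithmetic operations. The best bound on the number of unit-cost operations is not improved.

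Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory—*network problems*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Bit complexity, central path, minimum-cost flow, scaling, strongly polynomial algorithm

## 1. *Introduction*

In the *minimum-cost circulation problem*, each arc of a network has bounds on its flow and a cost per unit of flow, and the goal is a cheapest flow that is conserved at every vertex. We write $n$ and $m$ for the numbers of vertices and arcs, with $m\ge n\ge2$. Throughout the paper the data are integers. Flow bounds are at most $U\ge 1$ and costs at most $C\ge 1$ in absolute value, and
$$B=\lceil\log_2(mCU)\rceil .$$
Thus the input occupies $O(mB)$ bits. Unless stated otherwise, time means bit operations on a random-access machine with logarithmic costs. The notation $\tilde O$ hides powers of $\log m$ and $\log B$. It does *not* hide powers of $\log C$ or $\log U$.

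Strongly polynomial algorithms, which began with Tardos [14], are meant for inputs with long numbers. Such an algorithm comes with two bounds, one on arithmetic operations and one on bit operations. Goldberg and Tarjan [6] proved that canceling minimum-mean cycles is strongly polynomial, and gave a faster variant that uses $O(nm(\log n)\min\{\log(nC),m\log n\})$ arithmetic operations. Radzik and Goldberg [11] determined the worst-case order of the number of minimum-mean cancellations. Orlin's algorithm [10] uses $O(m(\log n)(m+n\log n))$ arithmetic operations. Since the operands have about $B$ bits, its bit bound is $\tilde O(m^2B)$.

For short numbers, much faster methods exist. Chen et al. [3] solve instances with polynomially bounded data in $m^{1+o(1)}$ time, van den Brand et al. [2] do so deterministically, and Wice [16] does so in $m\log^{O(1)}m$ expected time. Scaling [1, 5] extends such methods to long numbers. One scaling loop is nested inside the other, however, and the resulting bound is $m^{1+o(1)}\log U\log C$ [2, 3]. The bound of [16] for general data has an unspecified power of $B$. As far as we know, the best bit bound when capacities and costs both have $\Theta(B)$ bits is therefore $mB\min\{B,m\}$, up to lower-order factors.

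We remove the factor $\min\{B,m\}$.

THEOREM 1.1. *On a network with integer data, a minimum-cost circulation can be found, or infeasibility detected,*

(a) *by a Las Vegas algorithm in $\tilde O(mB)$ expected bit operations, and*

(b) *by a deterministic algorithm in $m^{1+o(1)}B\log^{O(1)}B$ bit operations.*

*The algorithm in* (a) *can be chosen to perform an expected $m^{O(1)}$ arithmetic operations, independent of $B$, if integer division, shifting, and taking the length of an integer count as such operations.*

For example, if $B=\Theta(m)$, then the input has order $m^2$ bits, both earlier approaches give about $m^3$ bit operations, and Theorem 1.1 gives $\tilde O(m^2)$. In general, the bound is the one that would follow from a strongly polynomial algorithm making only a nearly linear number of additions and comparisons. The improvement is in the bit bound alone: our bound on unit-cost operations is a larger polynomial than those of [6] and [10].

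The algorithm follows the central path [9], which has been used for flow problems in [3, 4, 16] and elsewhere. It halves the duality gap $O(B)$ times. There are two obstacles to doing each halving in $\tilde O(m)$ time.

The first is that the flows on different arcs may differ by exponential factors, so a subroutine for short numbers cannot be applied to the whole network. We group the arcs by the size of their flow, much as in the layered method of Vavasis and Ye [15], and cancel negative cycles of all sizes at once in a family of minors. Each arc lies in two of these minors. The piecewise-linear approximation used inside a minor is a standard device of convex optimization; see, for example, [7].

The second obstacle is that merely updating the flows and prices exactly takes $mB$ time per halving. We show that the next $T$ halvings depend only on the leading $O(T+\log m)$ bits of each flow and reduced cost. Moreover, a very rough description of their outcome is enough to recover an accurate one, by way of a maximum spanning forest. These facts allow a recursion like that of the Knuth–Schönhage algorithm for greatest common divisors [12].

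Section 2 sets up the problem. Sections 3 and 4 treat the two obstacles. Section 5 gives the strongly polynomial variant, and Section 6 contains some remarks.

## 2. *Circulations, Pairs, and Centers*

The input is a directed multigraph in which arc $a$ has bounds $l(a)\le u(a)$ and cost $c(a)$. A *feasible circulation* $f$ satisfies $l\le f\le u$ and is conserved at each vertex. Its cost is $c\cdot f$.

A *small instance* is a minimum-cost flow problem with $O(m\log m)$ vertices and arcs whose capacities, costs, and supplies are integers of absolute value $m^{O(1)}$. Let $S$ bound the time needed to find an integral optimum of a small instance.

THEOREM 2.1 [2, 16]. *One can take $S=m^{1+o(1)}$ with a deterministic algorithm, and $S=m\log^{O(1)}m$ in expectation with a Las Vegas algorithm.*

We begin with a standard transformation, in nearly the form used in [16]. Let $d(v)$ be the net inflow of $l+u$ at $v$. Add a root vertex. If $d(v)>0$, add an arc from $v$ to the root; if $d(v)<0$, add an arc from the root to $v$. Give this arc bounds $0$ and $|d(v)|$ and cost $nC$. In the *enlarged network*, the midpoint $(l+u)/2$ is a feasible circulation.

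If the original network is feasible, no optimal circulation of the enlarged one uses a new arc. Otherwise its difference from a feasible circulation of the original network would contain a residual cycle that decreases the flow on two new arcs, and this cycle would be negative. So it suffices to solve the enlarged network.

Set aside the arcs with $l(a)=u(a)$, whose flow is known. Replace every other arc $a=(v,w)$ by a new vertex with two outgoing arcs, $a^+$ to $w$ and $a^-$ to $v$. The resulting graph $G$ has at most $N=4m$ arcs. Represent $f$ by
$$x(a^+)=f(a)-l(a),\qquad x(a^-)=u(a)-f(a).$$
Let $\mathcal C$ be the space of real circulations of $G$, with no sign constraints, and let $\mathcal C^\perp$ be its orthogonal complement, the space of price differences. If $x^0$ represents the midpoint, the feasible circulations correspond to the nonnegative vectors in $x^0+\mathcal C$.

A *pair* $(x,s)$ consists of two positive vectors on the arcs of $G$; we regard $s$ as a vector of reduced costs. Two pairs $(x,s)$ and $(x',s')$ are *equivalent* if $x-x'\in\mathcal C$ and $s-s'\in\mathcal C^\perp$. In that case
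$$x\cdot s'+x'\cdot s=x\cdot s+x'\cdot s'. \tag{1}$$
Write $\alpha\approx_\delta\beta$ if $|\ln(\alpha/\beta)|\le\delta$, and apply this notation to vectors coordinatewise. A pair is *$(\mu,\delta)$-central* if $x_es_e\approx_\delta\mu$ for every arc $e$.

For $\mu>0$, the function $s\cdot y/\mu-\sum_e\ln y_e$ is strictly convex and has compact sublevel sets on the positive part of $x+\mathcal C$. Let $\bar x$ be its minimizer and put $\bar s_e=\mu/\bar x_e$. The stationarity condition says that $(\bar x,\bar s)$ is equivalent to $(x,s)$. We call it the *$\mu$-center* of $(x,s)$. Equivalent pairs have the same centers.

To obtain a starting pair, put
$$\mu_0=2^{2B+4},\qquad s^0(a^-)=\left\lceil \frac{2\mu_0}{u(a)-l(a)}\right\rceil,\qquad s^0(a^+)=s^0(a^-)+c(a).$$
Then $s^0\cdot x$ differs from $c\cdot f$ by a constant. Also $|x^0_es^0_e-\mu_0|\le mU(nC+1)\le\mu_0/8$, so $(x^0,s^0)$ is $(\mu_0,1/4)$-central.

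For the rest of the paper let
$$K=5N,\qquad \epsilon=\frac1{100N}.$$
The following estimates are standard; we include proofs for completeness.

LEMMA 2.2. *Let $(x,s)$ be $(\mu,\delta)$-central with $\delta\le1/2$, and let $(\bar x,\bar s)$ be its $2^{-T}\mu$-center, where $T\ge0$.*

(a) *$2^{-T}x/K\le\bar x\le Kx$ and $2^{-T}s/K\le\bar s\le Ks$.*

(b) *If $T=0$, then $x\approx_{N\delta}\bar x$.*

PROOF. By (1), both $\bar x_es_e$ and $x_e\bar s_e$ are at most $3N\mu$. The upper bounds in (a) follow from $x_es_e\ge\mu\exp(-1/2)$, and the lower bounds from $\bar x_e\bar s_e=2^{-T}\mu$.

For (b), put $\rho_e=x_e/\bar x_e$ and $\omega_e=x_es_e/\mu$. Equation (1) reads $\sum(\rho_e+\omega_e/\rho_e)=\sum(1+\omega_e)$. Subtract $2\sum\sqrt{\omega_e}$ from both sides and set $\lambda_e=\ln(\rho_e/\sqrt{\omega_e})$. This gives
$$\sum_e\sqrt{\omega_e}\,(2\cosh\lambda_e-2)=\sum_e(1-\sqrt{\omega_e})^2\le N\delta^2/3 .$$
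Since $2\cosh\lambda-2\ge\lambda^2$, we have $|\lambda_e|\le\sqrt N\delta$. Hence $|\ln\rho_e|\le\sqrt N\delta+\delta/2\le N\delta$. □

LEMMA 2.3. *Suppose we are given a $(\mu,1/2)$-central pair $(x,s)$ equivalent to $(x^0,s^0)$, with $\mu\le1/(8N^2)$, whose entries are binary fractions of $O(B)$ bits. Then an optimal circulation can be found in $S+\tilde O(mB)$ time.*

PROOF. Let $\gamma=2N\mu$, so that $s\cdot x\le\gamma$. The net inflow of $x$ at every vertex of $G$ is an integer. Therefore the polytope of vectors $x'\in x+\mathcal C$ with $\lfloor x\rfloor\le x'\le\lceil x\rceil$ is integral, and it has an integral point with $s\cdot x'\le\gamma$. This point is zero on every arc with $s_e>\gamma$.

Find any integral point $x''$ of the polytope that is zero on those arcs. After $\lfloor x\rfloor$ is subtracted, this is a small instance with zero costs. We have $s\cdot x''\le\gamma+N\gamma<1$. On feasible vectors the objective given by $s$ is nonnegative and differs from the true cost by a constant. So the cost of $x''$ exceeds the optimum by less than one. Both costs are integers, and hence $x''$ is optimal. □

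It remains to get from $\mu_0$ to $1/(8N^2)$, which takes $O(B)$ halvings. Every value of $\mu$ we use is a power of two.

We use floating-point representation. A *$p$-bit number* has the form $i2^j$ with integers $i,j$ and $|i|<2^p$. A number is *short* if it is an $O(\log N)$-bit number. All exponents that arise have absolute value $B^{O(1)}$, so handling them costs only factors hidden by $\tilde O$.

## 3. *Halving the Gap by Canceling Cycles of All Sizes*

In this section we prove the following.

THEOREM 3.1. *Let $(x,s)$ be a $(\mu,1/2)$-central pair with short entries, and let $(\bar x,\bar s)$ be its $\mu/2$-center. A vector $y\approx_{\epsilon/2}\bar x$ with short entries can be found by solving $O(\log m)$ small instances and spending $\tilde O(m)$ further time.*

Note that no assumption is made on the ratios between different entries of $x$.

Multiply $s$ by a power of two so that $\mu=2$. By Lemma 2.2, $x/(2K)\le\bar x\le Kx$. Define $\phi_e(t)=s_et-\ln t$ for $t\ge x_e/(4K)$, and continue $\phi_e$ to the left along its tangent. Then $\phi_e$ is convex and differentiable on the real line, and
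$$|\phi_e'(t)|\le4K/x_e . \tag{2}$$
Let $\Phi(w)=\sum_e\phi_e(w_e)$. For $w\in x+\mathcal C$, define the *gap* $\Gamma(w)=\Phi(w)-\Phi(\bar x)$.

LEMMA 3.2. *We have $\Gamma(x)\le2N$. If $w\in x+\mathcal C$ and $r_e=w_e/\bar x_e-1$, then $\Gamma(w)\ge\min\{r_e^2/3,\ |r_e|/6\}$ for every arc $e$.*

PROOF. Since $\phi_e(\bar x_e)\ge1+\ln s_e$, arc $e$ contributes at most $s_ex_e-1-\ln(s_ex_e)\le2$ to $\Gamma(x)$.

The gradient of $\Phi$ at $\bar x$ is $s-\bar s\in\mathcal C^\perp$. So $\Gamma(w)$ is the sum of the nonnegative terms $\phi_e(w_e)-\phi_e(\bar x_e)-\phi'_e(\bar x_e)(w_e-\bar x_e)$. For $|r_e|\le1/2$ such a term equals $r_e-\ln(1+r_e)\ge r_e^2/3$. For larger $|r_e|$ it is at least $|r_e|/6$, by convexity. □

Let $I=O(\log N)$ be the least integer with $(3/4)^I\,2N\le\epsilon^2/400$. Let $R=N^{O(1)}$ be the least power of two with $240N^3I/R\le\epsilon^2/400$.

The *level* of arc $e$ is the integer $k$ with $R^{2k}\le x_e<R^{2k+2}$. The *window* $G_k$ is obtained from $G$ by deleting the arcs of level below $k$, contracting those of level above $k+1$, and discarding isolated vertices. Every arc lies in exactly two windows. All nonempty windows can be built in $\tilde O(m)$ time, by merging components in decreasing order of level.

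The algorithm starts with $y=x$ and makes $I$ *passes*, as described in Figure 1.

---

*Step 1* [*build windows*]. For each window $G_k$, put $t_{-1}=0$ and $t_j=2^jR^{2k-1}$ for $0\le j\le4\log_2R$. For each such $j$, give each arc $e$ of $G_k$ a forward copy of cost $\phi_e'(y_e+t_j)$ and a backward copy of cost $-\phi_e'(y_e-t_j)$. Both copies have capacity $t_j-t_{j-1}$. Round the costs down to multiples of $R^{-2k-4}$.

*Step 2* [*cancel cycles*]. Find a minimum-cost circulation on the copies in each window. Let $g^k_e$ be its net flow along $e$, and let $g^k_e=0$ for arcs outside $G_k$.

*Step 3* [*average*]. Replace $y$ by $y+\frac12\sum_kg^k$.

FIG. 1. One pass.

---

In window $k$, measure flow in units of $R^{2k-1}$ and cost in units of $R^{-2k-4}$. The data are then integers of absolute value at most $4KR^4$. So the disjoint union of the windows is a single small instance. On an arc of level $k$, a pass changes $y_e$ by a multiple of $R^{2k-3}/2$ of absolute value at most $R^{2k+3}$. Hence $y$ stays short, and Steps 1 and 3 take $\tilde O(m)$ time.

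A pass ignores the flow that passes through contracted arcs, so $y$ leaves $x+\mathcal C$. The analysis follows a nearby vector $w$ that stays in $x+\mathcal C$. This vector is never computed.

For the value of $y$ at the start of a pass, write $\Delta_e(t)=\phi_e(y_e+t)-\phi_e(y_e)$. This function is convex and vanishes at zero. Consequently $\Delta_e(t)+\Delta_e(t')\le\Delta_e(t+t')$ when $t$ and $t'$ have the same sign, and the reverse inequality holds when they have opposite signs.

LEMMA 3.3. *Let $G_k$ have $N_k$ arcs, and let $z$ be a real circulation of $G_k$ with $|z_e|\le R^{2k+3}$ on every arc. Then*
$$\sum_{e\in G_k}\Delta_e(g^k_e)\le\frac12\sum_{e\in G_k}\Delta_e(z_e)+\frac{9KN_k}{R}.$$

PROOF. Consider first the unrounded costs. The cheapest way to send an amount along the forward copies of $e$ is to fill them in order of $j$. The cost of copy $j$ is at least $\Delta_e'$ throughout $[t_{j-1},t_j]$. So sending $t$ forward costs at least $\Delta_e(t)$. Likewise, sending $t'$ backward costs at least $\Delta_e(-t')$. Doing both costs at least $\Delta_e(t-t')$.

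Now send $z_e/2$ by filling the copies in order. Suppose $z_e\ge0$; the other case is symmetric. Once an amount $t\ge t_0$ has been sent, the marginal cost is at most $\Delta_e'(2t)$. Before that, it exceeds $\Delta_e'(2t)$ by at most $8K/x_e$, by (2). Since $t_0\le x_e/R$, the total cost is at most $\Delta_e(z_e)/2+8K/R$.

The copies of $e$ have total capacity $2R^{2k+3}$, so rounding changes the cost of any flow on them by at most $2/R$. Compare the circulation found in Step 2 with $z/2$, and use $8K+4\le9K$. □

LEMMA 3.4. *Suppose that before a pass there is $w\in x+\mathcal C$ with $|y-w|\le\theta x$ and $\Gamma(w)\le3N$. Put $\theta'=\theta+N/R$, and let $y'$ be the result of the pass. Then there is $w'\in x+\mathcal C$ with*
$$|y'-w'|\le\theta'x,\qquad \Gamma(w')\le\tfrac34\Gamma(w)+60N^2\theta' .$$

PROOF. Extend each $g^k$ to a circulation $\hat g^k$ of $G$ by routing flow over a spanning forest of the contracted arcs. A contracted arc $e$ has $x_e\ge R^{2k+4}$, so it receives at most $N_kR^{2k+3}\le N_kx_e/R$ in absolute value. Put $w'=w+\frac12\sum_k\hat g^k$. Since $\sum_kN_k\le2N$, the first claim follows.

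Let $z=\bar x-w\in\mathcal C$. By Lemma 3.2, $|z_e|\le18N\bar x_e\le90N^2x_e$. Decompose $z$ into at most $N$ cycle flows, each agreeing in sign with $z$ on every arc it uses. Let $z^k$ be the sum of those cycles whose lowest arc level is $k$. Each of them carries at most $90N^2R^{2k+2}$. As $R\ge90N^3$, the restriction of $z^k$ to $G_k$ satisfies the hypothesis of Lemma 3.3.

For an arc $e$ of level $k$ we can write $z_e=z_e^k+z_e^{k-1}+\zeta_e$, where $\zeta_e$ comes from cycles of lowest level at most $k-2$. Thus $|\zeta_e|\le90N^3R^{2k-2}\le x_e/R$. The first two terms have the same sign, so by (2),
$$\sum_k\sum_{e\in G_k}\Delta_e(z^k_e)\le\sum_e\Delta_e(z_e-\zeta_e)=\Phi(y+z-\zeta)-\Phi(y)\le-\Gamma(w)+8NK\theta+\frac{4NK}R .$$
On each arc, $y'-y$ is the average of the flows found in its two windows. Convexity and Lemma 3.3 give
$$\Phi(y')-\Phi(y)\le\frac12\sum_k\sum_{e\in G_k}\Delta_e(g^k_e)\le-\frac{\Gamma(w)}4+2NK\theta+\frac{10NK}R .$$
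Replacing $y$ and $y'$ by $w$ and $w'$ adds at most $8NK\theta'$, again by (2). Since $\theta'\ge N/R\ge8/R$, the error terms sum to at most $12NK\theta'=60N^2\theta'$. □

PROOF OF THEOREM 3.1. Initially take $w=x$ and $\theta=0$. By induction, after $i\le I$ passes we have $\theta=iN/R$ and
$$\Gamma(w)\le(3/4)^i\,2N+240N^3I/R\le3N .$$
After $I$ passes, $\Gamma(w)\le\epsilon^2/200$, and Lemma 3.2 gives $|w-\bar x|\le\epsilon\bar x/8$. Also $|y-w|\le2K\theta\bar x\le\epsilon\bar x/8$, by the choice of $R$. Hence $y\approx_{\epsilon/2}\bar x$. □

## 4. *A Fast Algorithm for Many Halvings*

Theorem 3.1 cannot simply be iterated. Rounding a pair changes the problem it represents, and the change matters once $\mu$ has fallen far enough. The next lemma says how long a rounded pair remains useful.

LEMMA 4.1. *Let $(x,s)$ be $(\mu,1/2)$-central. Suppose $|\tilde x-x|\le\eta x$ and $|\tilde s-s|\le\eta s$, where $T\ge 0$ and $K2^T\eta\le1/8$. Let $\bar x$ and $\bar x'$ be the flows in the $2^{-T}\mu$-centers of $(x,s)$ and $(\tilde x,\tilde s)$. Then $\bar x'\approx_\delta\bar x$ with $\delta=K^22^T\eta$.*

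PROOF. Let $\alpha=K2^T\eta$, and consider
$$x'=\bar x+(\tilde x-x),\qquad s'=\bar s+(\tilde s-s).$$
By Lemma 2.2(a), $|x'-\bar x|\le\alpha\bar x$ and $|s'-\bar s|\le\alpha\bar s$. Thus $x'\approx_{2\alpha}\bar x$, and $(x',s')$ is a $(2^{-T}\mu,4\alpha)$-central pair. It is equivalent to $(\tilde x,\tilde s)$, so Lemma 2.2(b) gives $x'\approx_{4N\alpha}\bar x'$. Finally, $(4N+2)\alpha\le K\alpha$. □

We also need to turn a rough approximation of a center into an accurate pair for the unrounded problem.

LEMMA 4.2. *Let $(x,s)$ be $(\mu,1/2)$-central, let $\mu'=2^{-T}\mu$, and let $(\bar x,\bar s)$ be its $\mu'$-center. Any vector $y\approx_\epsilon\bar x$ with short entries determines a $(\mu',1/8)$-central pair $(\hat x,\hat s)$ equivalent to $(x,s)$. If $x$ and $s$ have $O(p+T+\log N)$-bit entries, then every entry of $(\hat x,\hat s)$ can be computed to relative error $2^{-p}$ in $\tilde O(m(p+T))$ total time.*

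PROOF. Choose a vector $\sigma$ with short entries $\sigma_e\approx_\epsilon\mu'/y_e$, so that $\sigma\approx_{2\epsilon}\bar s$. Let $F$ be a maximum spanning forest of $G$ for the weights $y$, with directions ignored. For $e\in F$ and $b\notin F$, let $\chi_{eb}\in\{0,\pm1\}$ be the flow on $e$ when one unit is sent along $b$ and around its fundamental cycle. Define
$$\hat x_b=y_b,\qquad \hat x_e=x_e+\sum_{b\notin F}\chi_{eb}(y_b-x_b), \tag{3}$$
$$\hat s_e=\sigma_e,\qquad \hat s_b=s_b-\sum_{e\in F}\chi_{eb}(\sigma_e-s_e). \tag{4}$$
Here $\hat x$ is the unique vector in $x+\mathcal C$ that agrees with $y$ off $F$, and $\hat s$ is the unique vector in $s+\mathcal C^\perp$ that agrees with $\sigma$ on $F$. Consequently (3) and (4) remain true when $(x,s)$ is replaced by $(\bar x,\bar s)$.

If $\chi_{eb}\ne0$, then $y_b\le y_e$ by the choice of $F$. Hence
$$\bar x_b\le\exp(2\epsilon)\,\bar x_e,\qquad \bar s_e\le\exp(2\epsilon)\,\bar s_b . \tag{5}$$
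Using the center in (3) and (4), we obtain $|\hat x-\bar x|\le3N\epsilon\bar x$ and $|\hat s-\bar s|\le3N\epsilon\bar s$. Since $3N\epsilon=0.03$, the pair $(\hat x,\hat s)$ is positive and $(\mu',1/8)$-central.

Now consider the computation. Each formula in (3) and (4) is a sum of at most $2N+1$ signed entries of $x,y,s,\sigma$. By (5) and Lemma 2.2(a), each term is at most $2K2^T$ times the value of the sum in absolute value. So if these terms are added in any order in floating point, with $p+T+O(\log N)$ bits of precision, the relative error is at most $2^{-p}$.

We must take care that no other terms enter a sum, since they might be much larger. Root each tree of $F$. A *segment* consists of the first $2^i$ arcs on the path from some vertex to its root. There are $O(N\log N)$ segments, and a segment with more than one arc splits into two segments of half the length. Using ancestor pointers, the forest path of each $b\notin F$ can be partitioned into $O(\log N)$ segments, each traversed entirely upward or entirely downward.

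For (4), compute the signed sum over every segment from the sums over its two halves, and then add the segments of each path. For (3), add $\pm(y_b-x_b)$ to an accumulator for each segment of the path of $b$, with the sign given by the direction of traversal. Then, from longest segments to shortest, add each accumulator to those of its two halves. The accumulator of the single arc $e$ then holds the sum in (3), up to the orientation of $e$.

In both cases each result is formed from exactly its own terms. The total number of additions is $O(N\log N)$. □

The recursive procedure is given in Figure 2. The parameter $T$ is a power of two, and
$$\eta_T=\epsilon\,2^{-2T-1}/K^2 .$$
A number can be represented to relative error $\eta_T$ with $O(T+\log N)$ bits.

---

*advance*$(x,s,\mu,T)$:

*Step 1* [*one halving*]. If $T=1$, return the vector given by Theorem 3.1. Otherwise let $h=T/2$.

*Step 2* [*first half*]. Round $(x,s)$ to relative error $\eta_h$, obtaining $(x^1,s^1)$. Let $y=\textit{advance}(x^1,s^1,\mu,h)$.

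*Step 3* [*recover*]. Apply Lemma 4.2 to $(x,s)$ and $y$, with $\mu'=2^{-h}\mu$. Let $(x^2,s^2)$ approximate the resulting pair $(\hat x,\hat s)$ to relative error $\eta_h$.

*Step 4* [*second half*]. Return $\textit{advance}(x^2,s^2,2^{-h}\mu,h)$.

FIG. 2. Performing $T$ halvings.

---

LEMMA 4.3. *Let $(x,s)$ be $(\mu,\,1/4+2^{-T-1})$-central, with $O(T+\log N)$-bit entries, and let $\bar x$ be the flow in its $2^{-T}\mu$-center. Then advance returns a vector $y\approx_\delta\bar x$ with short entries, where $\delta=\epsilon(1-2^{-T})$. It solves $O(T\log m)$ small instances and spends $\tilde O(mT\log(2T))$ further time.*

PROOF. We use induction on $T$. The case $T=1$ is Theorem 3.1. Let $T=2h\ge2$, so that $T\ge h+1$.

Rounding changes each $\ln(x_es_e)$ by at most $4\eta_h\le2^{-h-2}$. Since $2^{-T-1}+2^{-h-2}\le2^{-h-1}$, the pair $(x^1,s^1)$ satisfies the hypothesis for $h$. By Lemma 4.1, rounding moves the flow in the $2^{-h}\mu$-center by at most $K^22^h\eta_h=\epsilon2^{-h-1}$, in the sense of $\approx$. So the vector found in Step 2 approximates that center of the *unrounded* pair with error at most
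$$\epsilon(1-2^{-h})+\epsilon2^{-h-1}=\epsilon(1-2^{-h-1})\le\epsilon(1-2^{-T}). \tag{6}$$
In particular, Lemma 4.2 applies in Step 3.

The pair $(\hat x,\hat s)$ is $(2^{-h}\mu,1/8)$-central, so $(x^2,s^2)$ also satisfies the hypothesis for $h$. By induction and Lemma 4.1, Step 4 approximates the $2^{-T}\mu$-center of $(\hat x,\hat s)$ within the error (6). This is also the $2^{-T}\mu$-center of $(x,s)$, because the two pairs are equivalent.

Apart from its recursive calls, a call with parameter $T\ge 2$ takes $\tilde O(mT)$ time. The recursion has $\log_2T$ levels and $T$ leaves. □

Note that the error made in the first half does not carry over to the second. It affects which pair is chosen in Step 3, but that pair is always exactly equivalent to $(x,s)$.

THEOREM 4.4. *A minimum-cost circulation problem with integer data reduces deterministically to $O(B\log m)$ small instances and $\tilde O(mB)$ further bit operations.*

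PROOF. Let $T=\Theta(B)$ be the least power of two with $2^{-T}\mu_0\le1/(8N^2)$. Compute $y=\textit{advance}(x^0,s^0,\mu_0,T)$. By Lemma 2.2(a), the entries of $y$ lie between $2^{-O(B)}$ and $2^{O(B)}$. Hence (3) and (4) can be evaluated for $(x^0,s^0)$ and $y$ without any rounding, using binary fractions of $O(B)$ bits. The result satisfies the hypothesis of Lemma 2.3. □

Theorems 2.1 and 4.4 give the bit bounds in Theorem 1.1(a) and (b).

## 5. *A Strongly Polynomial Variant*

If $B$ is bounded by a fixed polynomial in $m$, the algorithm of Section 4 already performs $m^{O(1)}$ operations. For larger $B$ we use a different method. We run the algorithm of Goldberg and Tarjan symbolically and decide its comparisons with fingerprints, in the manner of Karp and Rabin [8].

Consider the following *host algorithm* on the enlarged network, with the flow bounds doubled to make the midpoint integral. Starting from the midpoint, cancel minimum-mean cycles until the circulation is optimal. By [6, Theorem 3.10], this takes $O(n^2m^3\log n)$ operations on a simple network; loops and parallel arcs can be subdivided first. Next, push flow around cycles of arcs that are strictly between their bounds, until these arcs form a forest. By optimality such cycles have cost zero. Finally, compute a shortest-path forest in the residual graph by the Bellman–Ford method.

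Cycle means can be compared by cross-multiplying, and multiplication by a cycle length is repeated addition. So the host touches the data only through additions, subtractions, and sign tests. Let $q=m^{O(1)}$, with $q\ge20$, bound its total number of steps.

The host outputs the two forests and, for each arc outside the first forest, the bound at which it lies. From this output, an integral circulation for the undoubled bounds and a price function can be computed, and checked for feasibility and optimality, with $O(m)$ additions and comparisons.

THEOREM 5.1. *If $B\ge2q^3$, a Las Vegas algorithm finds a minimum-cost circulation of the enlarged network in $\tilde O(mB)$ expected bit operations. It performs an expected $m^{O(1)}$ arithmetic operations, where integer division, shifting, and taking the length of an integer count as such operations.*

PROOF. Let $z_1,z_2,\dots$ be the absolute values of the $O(m)$ data; each is less than $2^{B+3}$. Every value formed by the host is $Y=\sum_i a_iz_i$, with integer coefficients satisfying $\sum_i|a_i|\le H=2^q$. We store only the coefficients. This takes $\tilde O(mq^2)$ time in all. It remains to perform the sign tests.

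Let $t=\lceil(B+3)/q\rceil\ge2q^2$ and $Q=2^t$. For $0\le j\le q$, put
$$Y_j=\sum_ia_i\lfloor z_i/Q^j\rfloor .$$
Then $Y_0=Y$, $Y_q=0$, and
$$|Y_j-QY_{j+1}|\le HQ,\qquad |Y-Q^jY_j|\le HQ^j . \tag{7}$$

Choose $r$ uniformly from $\{1,\dots,H^2\}$ and let $D=Q^2+r$. Split each $z_i$ into $q$ digits in base $Q$, and compute all the residues $\lfloor z_i/Q^j\rfloor\bmod D$ by Horner's rule. With fast integer arithmetic [13] this takes $\tilde O(mqt)=\tilde O(mB)$ time. Afterwards, the residue $\tilde Y_j$ of $Y_j$ of least absolute value can be found with $O(m)$ operations on integers of $O(t)$ bits.

Call $r$ *good* if, for every $Y$ tested in the correct execution of the host and every $j$, the inequality $|\tilde Y_j|\le H$ implies $\tilde Y_j=Y_j$. Suppose $r$ is good. If $|\tilde Y_0|\le H$, we know $Y$. Otherwise binary search finds $j$ with $|\tilde Y_j|>H$ and $|\tilde Y_{j+1}|\le H$. By (7), $|Y_j|\le2HQ<D/2$, so $Y_j=\tilde Y_j$. By (7) again, $Y$ has the sign of $Y_j$. Thus the simulation follows the correct execution. All its sign tests together take $\tilde O(qmt)=\tilde O(mB)$ time.

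We claim that $r$ is good with probability at least $1/2$. If $r$ is not good, then $D$ divides a nonzero integer $Y_j-v$ with $|v|\le H$. There are at most $q(q+1)(2H+1)$ such integers. They do not depend on $r$, and each has absolute value at most $2HQ^q$. Any two possible moduli have greatest common divisor at most $H^2$. So any $q$ of them have least common multiple at least
$$Q^{2q}/H^{q^2}>2HQ^q,$$
where we use $tq\ge2q^3$. Each of the integers therefore rules out fewer than $q$ values of $r$. As $q^2(q+1)(2H+1)\le H^2/2$ for $q\ge20$, the claim follows.

Run the simulation for at most $q$ steps and check its output exactly. If there is no valid output, repeat with a new $r$. The expected number of trials is at most two, and each trial uses $m^{O(1)}$ arithmetic operations. □

Using Theorem 4.4 when $B<2q^3$ and Theorem 5.1 otherwise completes the proof of Theorem 1.1.

## 6. *Remarks*

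The reduction of Theorem 4.4 uses nothing about the subroutine except that it solves small instances. For any such subroutine, it replaces the product $\log U\log C$ of nested scaling by the sum $\log U+\log C$, up to powers of $\log m$ and $\log B$. If only the capacities or only the costs are long, ordinary scaling is already as good. The theorem also covers the transportation and transshipment problems with integer data, by the usual reductions.

The variant of Section 5 cuts long integers into pieces. It is therefore not strongly polynomial under the stricter definition that forbids rounding, and neither algorithm applies to arbitrary real data. It remains open whether a nearly linear number of additions and comparisons suffices for real data.

Our bound is stated in terms of the longest number in the input. It is nearly linear in the actual length of the input when a constant fraction of the data have $\Theta(B)$ bits. It would be interesting to know whether an optimal basis can be found in nearly linear time when the lengths are very unequal.
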